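# Making an equilibrium unique by idle activities in an economy with linear production technologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

An activity is idle at an equilibrium if it makes a loss there. We ask which regular equilibria of an economy with linear production technologies can be made unique by adding idle activities. For real-analytic excess demand this is possible if and only if the index is $+1$ and either the reduced Jacobian is negative definite or excess demand is not integrable near the equilibrium. If the index is $+1$ and the reduced Jacobian is nonsymmetric, twice continuous differentiability suffices, and the activities can be chosen so that the *SLSPP*-algorithm of Kremers and Talman converges from every starting point. We also bound the number of activities needed. Finally, that algorithm converges locally to a regular equilibrium whatever idle activities are added if and only if the reduced Jacobian is negative semidefinite.

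## 1 Introduction

This paper considers the activities that an economy does not use. Kremers and Talman [13], building on Mathiesen [16], Eaves [4], and Kamiya and Talman [10], compute an equilibrium by a sequence of linear stationary point problems (*SLSPP*) on the polytope of prices at which no activity makes a profit. They illustrate their method with an economy of 3 commodities and 1000 activities. At a regular equilibrium of such an economy at most two activities operate. The others are idle. They enter neither the equations that determine the equilibrium nor the local theory of Newton's method in Josephy [9], but they do shape the polytope through which the algorithm moves. We ask what idle activities can accomplish. Can they remove all other equilibria? Can they make the algorithm find a given equilibrium, or keep it from doing so?

By the index theorem of Kehoe [11], a unique regular equilibrium has index $+1$. An argument of Scarf, reported in Kehoe [12], shows that a violation of the weak axiom can be turned into several equilibria by a suitable technology. Our first question goes the opposite way. For finite games it was raised by Myerson and Hofbauer and answered by von Schemde and von Stengel [18] and by Govindan, Laraki and Pahl [5]: index $+1$ is also sufficient for a regular equilibrium to be made unique by adding inferior replies. In a game the new strategies come with new payoffs that can be chosen freely. A new activity leaves demand unchanged and only cuts the price set by a half-space.

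We show that for production economies there is exactly one further obstruction, provided excess demand is real-analytic. If demand is locally integrable, as that of a single consumer is, and the reduced Jacobian is not negative definite, then no set of idle activities makes the equilibrium unique. Every other regular equilibrium of index $+1$ can be made unique, even if integrability fails only in terms of high order. To our knowledge this characterization is new.

Section 2 describes the economy. Section 3 treats the two obstructions and Section 4 constructs the activities. Section 5 counts them in the two main cases. Section 6 determines when idle activities can destroy the local convergence of the *SLSPP*-algorithm, and gives an economy with a unique regular equilibrium in which the algorithm converges from no other starting point. Section 7 concludes. Two algebraic lemmas are proved in the appendix.

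## 2 The economy and its idle activities

There are $n+1\ge2$ commodities and finitely many activities, the columns $a^j$ of a matrix $A$. With $e$ the vector of ones, the price set is
$$S^n_A=\{p\in\mathbb R^{n+1}\mid p\ge0,\ e^\top p=1,\ p^\top A\le0\}.$$

**Assumption 2.1** *The excess demand function $z$ is twice continuously differentiable on an open cone containing $S^n_A$, is homogeneous of degree zero, and satisfies $p^\top z(p)=0$.*

A point $\bar x$ of a convex set $K$ is a *stationary point* of a function $f$ on $K$ if $(x-\bar x)^\top f(\bar x)\le0$ for all $x\in K$. The equilibrium price vectors are the stationary points of $z$ on $S^n_A$ [13, Theorem 3.1]. The definition gives the following property at once.

**Property 2.1** *If continuous functions converge uniformly and compact convex sets converge in the Hausdorff metric, then every limit of stationary points is a stationary point of the limit problem.*

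Fix an equilibrium $p^*$. Let $c^1,\dots,c^r$ be those vectors among the activities $a^j$ and the negative unit vectors $-e(i)$ that are orthogonal to $p^*$. Let the columns of $V$ be a basis of the orthogonal complement of $e,c^1,\dots,c^r$. The *reduced Jacobian* is $B=V^\top\nabla z(p^*)V$.

**Definition 2.1** *The equilibrium $p^*$ is* regular *if $c^1,\dots,c^r$ are linearly independent, $z(p^*)=\sum_i y_ic^i$ with all $y_i>0$, and $B$ is nonsingular. Its* index *is the sign of $\det(-B)$.*

Throughout the paper $p^*$ is regular. The order of $B$ is then $m=n-r$. If $m=0$, the index is $+1$ and $B$ counts as negative definite. A change of $V$ replaces $B$ by a congruent matrix $T^\top BT$.

**Definition 2.2** *An* idle extension *of the economy is obtained by adding finitely many activities $a$ with $p^{*\top}a<0$.*

In an idle extension $p^*$ remains a regular equilibrium, with the same activity levels and the same $B$.

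We use affine coordinates $\xi=(x,t)\in\mathbb R^m\times\mathbb R^r$ on the hyperplane $e^\top p=1$. They are given by $p=p^*+Vx+Wt$, where $W$ is chosen so that $t_i=-y_i\,p^\top c^i$. Put $F=V^\top z$, $G=W^\top z$, and $Z=(F,G)$. With $\mathbf 1$ the vector of ones in $\mathbb R^r$,
$$F(0)=0,\qquad \nabla_xF(0)=B,\qquad G(0)=-\mathbf 1 .$$
The price set is contained in the cone $C=\mathbb R^m\times\mathbb R^r_+$ and coincides with it near the origin. Idle activities correspond to affine inequalities that hold strictly at the origin. For small $s>0$ all constraints hold strictly at $(0,s\mathbf 1)$, so an idle extension never permits production without inputs.

Stationarity depends only on the one-form
$$\omega=z(p)^\top\mathrm dp=Z(\xi)^\top\mathrm d\xi ,$$
and is not affected when $\omega$ is multiplied by a positive function.

**Definition 2.3** *Excess demand is* integrable at $p^*$ *if $\omega=g\,\mathrm df$ near the origin for smooth functions $f$ and $g>0$.*

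This is the form that Roy's identity gives to the excess demand of one consumer with indirect utility $-f$. It implies that $B=g(0)\nabla^2_xf(0)$ is symmetric.

In iteration $k$ the *SLSPP*-algorithm replaces $Z$ by its first-order expansion $Z^k=(F^k,G^k)$ at the current point $\xi^k$. The next point $\xi^{k+1}$ is a stationary point of $Z^k$ on the price set. The following estimate is a special case of [9].

**Lemma 2.1** *There is a $c>0$ such that the following holds for all small $\rho>0$. If $|\xi^k|\le\rho$ and $\xi$ is a stationary point of $Z^k$ on $C$ with $|\xi|\le\rho$, then*
$$|\xi|\le c|\xi^k|^2\le\tfrac12|\xi^k|.\tag{2.1}$$
*In particular, the origin is the only stationary point of $Z$ on $C$ with $|\xi|\le\rho$.*

**Proof:**
For small $\rho$ we have $G^k(\xi)<0$. Hence $t=0$ and $0=F^k(x,0)=F^k(0)+B^kx$, where $B^k=\nabla_xF(\xi^k)$ is close to $B$. Taylor's theorem gives $F^k(0)=O(|\xi^k|^2)$, and (2.1) follows. For the last statement take $\xi^k=\xi$. □

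We fix such a $\rho$, so small that the price set coincides with $C$ for $|\xi|\le2\rho$.

## 3 Two obstructions

Let $P$ be the price set of an idle extension and $\Pi$ the Euclidean projection onto $P$ in the coordinates $\xi$. The Lipschitz vector field
$$Y(\xi)=\Pi(\xi+Z(\xi))-\xi$$
vanishes exactly at the equilibria and satisfies $Z^\top Y\ge|Y|^2$ on $P$. Its forward flow leaves $P$ invariant. Near the origin,
$$Y(x,t)=(F(x,t),-t).\tag{3.1}$$
The first obstruction is Kehoe's [11].

**Theorem 3.1** *If $p^*$ is the only equilibrium of an idle extension, then its index is $+1$.*

**Proof:**
The fixed point indices of the map $\xi\mapsto\xi+Y(\xi)$ into $P$ add up to one. By (3.1) the index of the origin is the sign of $\det(-B)$. □

For the second obstruction we use the theorem of Haefliger [6]: a closed curve transverse to a real-analytic foliation of codimension one is not null-homotopic. In demand theory, closed curves on which $\omega$ is positive are known as Ville cycles, see Hurwicz and Richter [8].

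**Theorem 3.2** *Let $z$ be real-analytic and integrable at $p^*$, and suppose that $B$ is not negative definite. Then every idle extension has an equilibrium other than $p^*$.*

**Proof:**
Suppose the origin is the only equilibrium in $P$. The symmetric matrix $B$ has a positive eigenvalue, and by Theorem 3.1 it has at least two. So $n\ge m\ge2$.

*Case 1: $n\ge3$.* Every zero of $Z$ in $P$ is an equilibrium, and if $Z(0)=0$ then the origin is interior to $P$. Hence $P$ has an open convex neighbourhood $\Omega$ on which $Z$ is analytic and has no zero, except possibly the origin. The identity $\omega\wedge\mathrm d\omega=0$ holds near the origin, and therefore on $\Omega$. So $\omega$ defines an analytic foliation of the simply connected set $\Omega\setminus\{0\}$.

By (3.1) the origin is a hyperbolic rest point of $Y$ with an unstable direction, so its local stable manifold has measure zero. The maps of the flow have Lipschitz inverses, so the points that converge to the origin also form a null set. Hence some trajectory in $P$ has an accumulation point $\bar\xi\ne0$.

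In a foliation chart around $\bar\xi$ the form $\omega$ is a positive multiple of $\mathrm dh$, where $h$ is a coordinate with $h(\bar\xi)=0$. Since $\omega(Y)>0$ at $\bar\xi$, there is an $\eta>0$ such that every trajectory passing close enough to $\bar\xi$ goes on to a point of the chart with $h>\eta$. Follow our trajectory from such a point until it is back near $\bar\xi$ with $h<\eta$. Close it up by a segment in the chart along which $h$ increases, and round the corners. This gives a closed transversal in $\Omega\setminus\{0\}$, contradicting Haefliger's theorem.

*Case 2: $n=2$.* Now $r=0$ and $B$ is positive definite, so the only rest point of $Y$ is a repeller. By the Poincaré–Bendixson theorem $Y$ has a periodic orbit $\gamma$, which encloses the origin. Let $J$ be the rotation by a right angle. Since $\omega(Y)>0$ on $\gamma$, the analytic field $JZ$ crosses $\gamma$ transversally, always in the same direction. So no periodic orbit of $JZ$ comes near $\gamma$.

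Let $R$ be the interior of the set of points inside $\gamma$ that are periodic or at rest under $JZ$. The orbits of $JZ$ near the origin are level curves of $f$ around a nondegenerate minimum, so $0\in R$. The boundary of $R$ is therefore nonempty, compact, invariant, and free of zeros. By the Poincaré–Bendixson theorem it contains a periodic orbit. The return map of this orbit is analytic and has a nonisolated fixed point, so it is the identity. But then the orbit lies in $R$, a contradiction. □

## 4 The construction of the idle activities

We shrink the price set by the linear maps $\delta_\varepsilon(x,t)=(\varepsilon x,\varepsilon^2t)$, which preserve $C$. The first construction uses only the matrix $B$.

**Lemma 4.1** *Let $Q\subset\mathbb R^m$ be a polytope with $N$ facets that has the origin in its interior. Suppose the origin is the only stationary point of $x\mapsto Bx$ on $Q$. Then there are idle extensions by $N$ activities, with arbitrarily small price sets, in which $p^*$ is the only equilibrium and every stationary point of every linearization $Z^k$ satisfies (2.1). If $m=0$, the same holds with $N=1$.*

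**Proof:**
Write $Q=\{x\mid x^\top b^j\le1,\ j=1,\dots,N\}$ and let
$$K=\{(x,t)\in C\mid x^\top b^1+\mathbf 1^\top t\le1,\ \ x^\top b^j\le1\text{ for }j\ge2\}.$$
For $m=0$ the only inequality is $\mathbf 1^\top t\le1$. The origin is the only stationary point of $(Bx,-\mathbf 1)$ on $K$, because decreasing $t$ is always feasible.

For small $\varepsilon$ the set $\delta_\varepsilon K$ is the price set of an idle extension by $N$ activities. A point $\delta_\varepsilon\xi$ is stationary for $Z^k$ on this set if and only if $\xi$ is stationary on $K$ for $(\varepsilon^{-1}F^k,G^k)\circ\delta_\varepsilon$. As $\varepsilon\to0$ these functions converge to $(Bx,-\mathbf 1)$, uniformly on $K$ and in $\xi^k\in\delta_\varepsilon K$. By Property 2.1, for small $\varepsilon$ none of the new constraints binds at any of their stationary points. So Lemma 2.1 applies. An equilibrium is a stationary point of its own linearization, and by (2.1) it is the origin. □

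**Theorem 4.1** *Let $p^*$ have index $+1$ and let $B$ be nonsymmetric or negative definite. Then there are idle extensions with arbitrarily small price sets in which $p^*$ is the only equilibrium and the SLSPP-algorithm converges quadratically to $p^*$ from every starting point. If $v^\top Bv<0$ for some $v$, then $m+1$ activities suffice.*

**Proof:**
We may assume $m\ge1$. It suffices to construct the polytope $Q$ of Lemma 4.1.

*Case 1: $v^\top Bv<0$ for some $v$.* By Lemma A.1 we may assume that $M=-B$ is lower triangular with positive diagonal. Let $Q$ be the simplex given by $x_i\ge-1$ for all $i$ and $\sum_ix_i\le R$. If $\mu\ge0$ is the multiplier of the last constraint, a stationary point satisfies
$$x_i=\max\Big\{-1,\ -\Big(\mu+\sum_{j<i}M_{ij}x_j\Big)\Big/M_{ii}\Big\},\qquad i=1,\dots,m.$$
By induction on $i$, the numbers $|x_i|$ have a bound that depends neither on $\mu$ nor on $R$. For large $R$ the last constraint is therefore slack. Then $\mu=0$, and the recursion gives $x=0$.

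*Case 2: $v^\top Bv\ge0$ for all $v$.* Here $B$ is nonsymmetric and $\det B>0$, so $m$ is even. For a plane $L$ put $L^\perp=\{x\mid v^\top Bx=0\text{ for all }v\in L\}$. For generic $L$ the skew part of $B$ does not vanish on $L$, nor on $L^\perp$ if $m>2$. The restriction of $B$ to $L$ then has positive determinant, and $\mathbb R^m=L\oplus L^\perp$.

Repeating this step in $L^\perp$ makes $B$ block lower triangular, with nonsymmetric positive semidefinite $2\times2$ blocks on the diagonal. Each such block is congruent to $\operatorname{diag}(s_1,s_2)+\kappa J$ with $\kappa\ne0$. By rescaling the two basis vectors we achieve $|s_1-s_2|<2|\kappa|$, so that the block has no real eigenvalue. It then turns every nonzero vector by at least some angle $\theta>0$.

On a regular $\ell$-gon centred at the origin, each outer normal at a boundary point $x$ makes an angle of at most $\pi/\ell$ with $x$. So for $\ell>\pi/\theta$ the origin is the only stationary point of the block on this polygon. Let $Q$ be the product of these polygons. At a stationary point of $B$ on $Q$ the first block of coordinates vanishes, then the second, and so on. □

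If $B$ is symmetric and not negative definite, the linear approximation is of no use, by Theorem 3.2. The polytope must then be adapted to terms of higher order. We construct a curved set first and pass to a polytope by the next lemma.

**Lemma 4.2** *Let $E$ be a compact convex neighbourhood of the origin within the ball of radius $\rho$. If the origin is the only stationary point of $Z$ on $E\cap C$, then $p^*$ is the only equilibrium of an idle extension whose price set lies in $E$.*

**Proof:**
Take polytopes $E_i$ with $(1-1/i)E\subset E_i\subset E$ for $i\ge2$. Their facets define idle activities, and the price sets $E_i\cap C$ converge to $E\cap C$. By Property 2.1, for large $i$ every stationary point on $E_i\cap C$ is interior to $E_i$. By Lemma 2.1 it is the origin. □

We also need the following part of the theorem of Malgrange [15]. Let a germ of a holomorphic one-form have a zero set that is empty or of codimension at least two. If the form equals $g\,\mathrm df$ for formal power series with $g(0)\ne0$, then it does so for convergent ones. The averaging in Step 4 below is akin to the way Laudenbach and Sikorav [14] and Polterovich [17] displace non-Lagrangian submanifolds.

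**Theorem 4.2** *Let $z$ be real-analytic and not integrable at $p^*$. Let $p^*$ have index $+1$ and let $B$ be symmetric and not negative definite. Then $p^*$ is the only equilibrium of idle extensions with arbitrarily small price sets.*

**Proof:**
The number of positive eigenvalues of $B$ is $2\nu$ for some $\nu\ge1$. So we can choose coordinates $x=(u_1,\dots,u_\nu,w)$, with $u_j\in\mathbb R^2$, in which $\frac12x^\top Bx-\mathbf 1^\top t$ equals
$$f_0=\tfrac12\sum_j|u_j|^2-\tfrac12|w|^2-\mathbf 1^\top t.$$

*Step 1: the first nonintegrable term.* Give weight one to $x_i$ and $\mathrm dx_i$, and weight two to $t_i$ and $\mathrm dt_i$. The part of $\omega$ of lowest weight is $\mathrm df_0$. Suppose that
$$g\omega=\mathrm df+\alpha+\text{terms of weight greater than }\ell,\tag{4.1}$$
where $\alpha$ is homogeneous of weight $\ell\ge3$, $g$ is a polynomial with $g(0)=1$, and $f$ is $f_0$ plus a polynomial of higher weight. This holds for $\ell=3$ with $g=1$ and $f=f_0$.

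If $\alpha=\mathrm da+b\,\mathrm df_0$ for polynomials $a$ and $b$, which we may take homogeneous, then (4.1) holds for $\ell+1$ with $g-b$ and $f+a$. Suppose this could be continued for ever. Then $\omega$ would be formally integrable. Its complex zero set near the origin is empty if $r>0$, and is a point of codimension $n\ge2$ if $r=0$. Malgrange's theorem would give $\omega=\tilde g\,\mathrm d\tilde f$ with holomorphic functions, and we may take $\tilde g(0)=1$. Then $\mathrm d(\operatorname{Re}\tilde f)=\operatorname{Re}(1/\tilde g)\,\omega$, so $z$ would be integrable at $p^*$.

Hence (4.1) holds with an $\alpha$ that is not of the form $\mathrm da+b\,\mathrm df_0$. After rescaling,
$$\omega_\varepsilon:=\varepsilon^{-2}\delta_\varepsilon^*(g\omega)=\mathrm df_\varepsilon+\varepsilon^{\ell-2}\alpha_\varepsilon,\tag{4.2}$$
where $f_\varepsilon\to f_0$ with all derivatives and $\alpha_\varepsilon\to\alpha$, uniformly on compact sets.

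*Step 2: reduction to circles.* Choose $0<\gamma_1<\dots<\gamma_\nu<\tau$ with $3r\tau^2<1$, and put
$$h=\sum_j\gamma_j|u_j|^2+|w|^2+\sum_i(t_i-\tau)^2,\qquad K=\{h\le1\}\cap C.$$
Note that $h(0)<1$. Consider a stationary point of $\mathrm df_0$ on $K$, and let $\mu\ge0$ be the multiplier of $h\le1$. If $\mu=0$, the point is the origin. If $\mu>0$, then
$$h=1,\qquad w=0,\qquad t_i=\max\{0,\tau-1/(2\mu)\},\qquad u_j=2\mu\gamma_ju_j.$$
Since $\sum_i(t_i-\tau)^2<1$, some $u_j$ is nonzero. So $2\mu=1/\gamma_j$, and the point lies on the circle
$$\Gamma_j:\quad |u_j|^2=(1-r\gamma_j^2)/\gamma_j,\quad u_i=0\ (i\ne j),\quad w=0,\quad t=(\tau-\gamma_j)\mathbf 1.$$
On $\Gamma_j$ we have $t>0$ and $f_0\ge(1-3r\tau^2)/(2\tau)>0$.

Let $X_j$ be the vector field that rotates $u_j$. It preserves $f_0$ and $K$. Choose disjoint $X_j$-invariant neighbourhoods $U_j$ of the circles $\Gamma_j$, with compact closures on which $t>0$, $u_j\ne0$, and $f_0>0$.

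*Step 3: moving the circles.* We claim that there is a diffeomorphism $\Phi$, supported in $\bigcup_jU_j$ and arbitrarily $C^2$-close to the identity, such that
$$f_0\circ\Phi=f_0\qquad\text{and}\qquad\int_{\Phi(\Gamma_j)}\alpha\ne0\quad\text{for all }j.\tag{4.3}$$
If $n=2$, the identity will do, by Lemma A.2. Let $n\ge3$. The circles can be treated one at a time. Suppose that the integral over $\Phi(\Gamma_j)$ vanishes for all $\Phi$ in a $C^2$-neighbourhood of the identity that are supported in $U_j$ and preserve $f_0$. Let $H$ be the level set of $f_0$ containing $\Gamma_j$.

Differentiate the integral along the flow of an arbitrary vector field supported in $U_j$ and tangent to the level sets of $f_0$. This shows that $\mathrm d\alpha(v,v')=0$ whenever $v$ is tangent to $H$ and $v'$ is tangent to one of the curves $\Phi(\Gamma_j)$. In a chart with $f_0$ as a coordinate we can take for $\Phi$ any small affine motion of the other coordinates, cut off outside a small ball. So the vectors $v'$ fill an open subset of the tangent bundle of $H$.

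Hence $\mathrm d\alpha\wedge\mathrm df_0=0$ on an open subset of $H$. Since $f_0\neq0$ on $H$, the dilations of this subset fill an open subset of $\mathbb R^n$. By homogeneity the polynomial form $\mathrm d\alpha\wedge\mathrm df_0$ vanishes identically, contradicting Lemma A.2. This proves the claim. We fix $\Phi$ so close to the identity that $h\circ\Phi^{-1}$ has a positive definite Hessian everywhere.

*Step 4: removing the circles.* Put $\beta=\Phi^*\alpha$ and let $\bar\beta_j$ be the mean of $\beta(X_j)$ over the orbits of $X_j$. By (4.3), $\bar\beta_j$ is bounded away from zero on a neighbourhood $U'_j$ of $\Gamma_j$ with closure in $U_j$. Integrating along the orbits gives a smooth function $\sigma$ with
$$X_j\sigma=\beta(X_j)-\bar\beta_j\quad\text{on }U'_j\text{ for all }j.$$

The functions $\tilde f_\varepsilon=f_\varepsilon\circ\Phi+\varepsilon^{\ell-2}\sigma$ converge to $f_0$ with all derivatives on compact sets. Let $\zeta$ be a smooth cut-off function supported in $\bigcup_jU_j$ and equal to one near the closures of the $U'_j$. Let $\chi_\varepsilon$ be the map that, on $U_j$, multiplies $u_j$ by
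$$\big(1+2\zeta\,(\tilde f_\varepsilon-f_0)/|u_j|^2\big)^{1/2}$$
and changes nothing else. Then $f_0\circ\chi_\varepsilon=\tilde f_\varepsilon$ where $\zeta=1$, and $\chi_\varepsilon$ tends to the identity in $C^2$. For small $\varepsilon$ its inverse $\Psi_\varepsilon$ exists and satisfies $\tilde f_\varepsilon\circ\Psi_\varepsilon=f_0$ on each $U_j'$.

Put $\Theta_\varepsilon=\Phi\circ\Psi_\varepsilon$ and $E_\varepsilon=\Theta_\varepsilon(\{h\le1\})$. For small $\varepsilon$ the function $h\circ\Theta_\varepsilon^{-1}$ is convex, and hence so is $E_\varepsilon$. The map $\Theta_\varepsilon$ preserves $C$ and is the identity near the origin, so $E_\varepsilon\cap C=\Theta_\varepsilon(K)$. On a convex set, stationarity means that the form is nonpositive on the tangent cone. Therefore $\Theta_\varepsilon$ matches the stationary points of $\eta_\varepsilon=\Theta_\varepsilon^*\omega_\varepsilon$ on $K$ with those of $\omega_\varepsilon$ on $E_\varepsilon\cap C$.

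The forms $\eta_\varepsilon$ converge uniformly on $K$ to $\mathrm df_0$. By Step 2 and Property 2.1, for small $\varepsilon$ their stationary points lie in the sets $U'_j$ or close to the origin. On $U'_j$, (4.2) gives
$$\eta_\varepsilon=\mathrm df_0+\varepsilon^{\ell-2}\big(\beta-\mathrm d\sigma+o(1)\big),\qquad\text{so}\qquad \eta_\varepsilon(X_j)=\varepsilon^{\ell-2}\big(\bar\beta_j+o(1)\big)\ne0 .$$
Both $X_j$ and $-X_j$ belong to the tangent cone of $K$, so $U'_j$ contains no stationary point. Close to the origin $K$ coincides with $C$, and Lemma 2.1 leaves only the origin itself. Now apply Lemma 4.2 to $E=\delta_\varepsilon E_\varepsilon$. □

We can now state the characterization.

**Theorem 4.3** *Let $z$ be real-analytic and let $p^*$ be a regular equilibrium. The following statements are equivalent.*

*i) $p^*$ is the only equilibrium of some idle extension.*

*ii) $p^*$ is the only equilibrium of idle extensions with arbitrarily small price sets.*

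*iii) $p^*$ has index $+1$, and either $B$ is negative definite or $z$ is not integrable at $p^*$.*

**Proof:**
Theorems 3.1 and 3.2 show that i) implies iii). Theorems 4.1 and 4.2 show that iii) implies ii). Clearly ii) implies i). □

## 5 The number of idle activities

Let $N(p^*)$ be the least $N$ such that $p^*$ is the only equilibrium of idle extensions by $N$ activities with arbitrarily small price sets. In the next theorem the lower bound in ii) rests on the inequality behind Asplund's [1] description of cyclically monotone matrices of a given order. The upper bound equalizes angles as in Horn and Steinberg [7].

**Theorem 5.1** *Let $p^*$ have index $+1$ and let $B$ be nonsymmetric.*

*i) If $v^\top Bv<0$ for some $v$, then $N(p^*)=m+1$.*

*ii) Let $r=0$ and let $B+B^\top$ be positive definite. Write $n=2\nu$, and define $\theta\in(0,\pi/2)$ by letting $\tan\theta$ be the spectral radius of $(B+B^\top)^{-1}(B-B^\top)$. Then*
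$$\pi/\theta\ \le\ N(p^*)\ \le\ \nu\big(\lfloor\nu\pi/\theta\rfloor+1\big).$$

**Proof:**
i) At least $m+1$ inequalities are needed to bound the $m$-dimensional face $t=0$. Theorem 4.1 gives the reverse inequality.

ii) For the upper bound, identify $\mathbb R^n$ with $\mathbb C^\nu$ so that $x^\top By=\operatorname{Re}(x^*Dy)$, where $D=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_\nu})$, $\theta_j\ge0$, and $\max_j\theta_j=\theta$. Let $\bar\theta\ge\theta/\nu$ be the mean of these angles.

If the angles are not all equal, say $\theta_1>\bar\theta>\theta_2$. In the span of the first two unit vectors choose $v$ with $v^*Dv=e^{i\bar\theta}$, and $v'\ne0$ with $v^*Dv'=0$. Comparing determinants shows that $v'^*Dv'$ has argument $\theta_1+\theta_2-\bar\theta$. On the span of $v'$ and the remaining unit vectors the form is again diagonal, with mean angle $\bar\theta$. By induction, $B$ is congruent to a block triangular matrix whose diagonal blocks are rotations by $\bar\theta$. As in Case 2 of Theorem 4.1, a product of $\nu$ regular polygons with $\lfloor\nu\pi/\theta\rfloor+1$ sides each will do.

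For the lower bound choose coordinates in which $B=I+H$, with $H$ skew and of norm $\tan\theta$. Suppose $N=N(p^*)<\pi/\theta$. Choose $\eta\in(0,\frac12)$ with
$$2\eta N<1-\tan\theta\cot(\pi/N),$$
and a ball $U$ around the origin on which $F(x)-Bx$ has Lipschitz constant $\eta$. On $U$ the map $F$ is invertible and $x^\top F(x)\ge\frac12|x|^2$. Hence there are $\mu_0,b_0>0$ such that, for every unit vector $a$, the curve $x(\mu)=F^{-1}(\mu a)$, $0\le\mu\le\mu_0$, lies in $U$ and satisfies $a^\top x(\mu_0)\ge b_0$.

Take an extension by $N$ activities in which $p^*$ is unique and whose price set $P$ lies within distance less than $\min\{b_0,\rho\}$ of the origin. Then $P$ has at most $N$ facets $x^\top a_j\le b_j$, with $|a_j|=1$ and $0<b_j<b_0$. For each facet the curve above gives a point $x^j\in U$ with $a_j^\top x^j=b_j$ at which $F$ is a positive multiple of $a_j$.

This point is not in $P$, since it would be a second equilibrium. So it violates some other constraint $i$, which means that $(x^j-x^i)^\top F(x^i)>0$. Following these violations we find, after renumbering, a cycle $x^1,\dots,x^\ell$ with $2\le\ell\le N$ and
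$$\Delta_i^\top F(x^i)>0\quad\text{for all }i,\qquad\text{where }\Delta_i=x^{i+1}-x^i\text{ and }x^{\ell+1}=x^1.\tag{5.1}$$

Let $\hat x_k$ be the discrete Fourier coefficients of the cycle and $\phi_k=2\pi k/\ell$. Then
$$-\sum_i\Delta_i^\top x^i=\tfrac12\sum_i|\Delta_i|^2=\ell\sum_k(1-\cos\phi_k)|\hat x_k|^2,\qquad \sum_i\Delta_i^\top Hx^i\le\ell\tan\theta\sum_k|\sin\phi_k|\,|\hat x_k|^2 .$$
Moreover $|\sin\phi_k|\le\cot(\pi/\ell)(1-\cos\phi_k)$. Since $\sum_i\Delta_i=0$, the nonlinear part of $F$ contributes at most $\eta(\sum_i|\Delta_i|)^2\le\eta\ell\sum_i|\Delta_i|^2$. Therefore
$$\sum_i\Delta_i^\top F(x^i)\le-\tfrac12\big(1-\tan\theta\cot(\pi/\ell)-2\eta\ell\big)\sum_i|\Delta_i|^2\le0,$$
which contradicts (5.1). □

For three commodities the two bounds determine $N(p^*)$ whenever $\pi/\theta$ is not an integer. If $999<\pi/\theta<1000$, then $N(p^*)$ is exactly 1000.

## 6 Convergence issues

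Lemma 2.1 says that a nearby solution of the linearized problem is a good one. It does not say that the algorithm of [13] selects it.

On a price set $P$ that algorithm follows a continuous path of pairs $(\lambda,q)\in[0,1]\times P$ such that
$$q\text{ maximizes }\hat q^\top Z^k(\xi)\text{ over }\hat q\in P,\qquad\text{where }\xi=(1-\lambda)\xi^k+\lambda q.\tag{6.1}$$
The path starts with $\lambda=0$ and $q$ a vertex of $P$. It has $\lambda>0$ from then on, and it ends with $\lambda=1$ and $\xi^{k+1}=q$. The algorithm may also stop earlier, when $\xi^k$ lies in the current face. We then prolong the path by raising $\lambda$ to one with $\xi$ fixed, which preserves (6.1). In [13] the path is made unique by a nondegeneracy assumption. The results below hold for every path with the properties just listed.

**Theorem 6.1** *Let $p^*$ be a regular equilibrium.*

*i) If $v^\top Bv\le0$ for all $v$, then in every idle extension the SLSPP-algorithm converges quadratically to $p^*$ from all starting points sufficiently close to $p^*$.*

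*ii) Otherwise there is an idle extension by at most $m+2$ activities, and a neighbourhood of $p^*$, such that no iteration ends in this neighbourhood, wherever it starts.*

**Proof:**
i) Let $P$ be the price set of the extension and let $Z^*$ be the linearization of $Z$ at the origin. The vector $Z(0)=(0,-\mathbf 1)$ is maximized over $P$ exactly on the face $t=0$. Since $P$ has finitely many vertices, all nearby vectors have their maximizers in this face. Take $\rho$ so small that this applies to $Z^*(\xi)$ for $|\xi|\le\rho$, and that $P$ coincides with $C$ for $|\xi|\le2\rho$.

We claim that the path does not reach $|\xi|=\rho$ if $\xi^k$ is close enough to the origin. Otherwise, passing to the limit in (6.1) gives a point $\xi=\lambda q$ with $|\xi|=\rho$, where $q$ maximizes $\hat q^\top Z^*(\xi)$ over $P$. Then $\lambda>0$ and $\xi=(x,0)$. The set $\lambda P$ contains $(x',0)$ for all small $x'$, so
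$$x'^\top Bx\le x^\top Bx\le0\quad\text{for all small }x'.$$
Hence $Bx=0$ and $x=0$, a contradiction. By continuity $|\xi^{k+1}|<\rho$, and Lemma 2.1 applies.

ii) Choose coordinates with $B_{11}>0$. Let $P$ be the prism in $C$ given by
$$|x_1|\le\varepsilon,\qquad x_i\ge-\varepsilon^2\ \ (i\ge2),\qquad \sum_{i\ge2}x_i+\mathbf 1^\top t\le\varepsilon^2 ,$$
and let $P^+$ and $P^-$ be its facets $x_1=\varepsilon$ and $x_1=-\varepsilon$. Uniformly in $\xi,\xi^k\in P$ we have $F^k_1(\xi)=B_{11}x_1+O(\varepsilon^2)$. So for small $\varepsilon$ the affine function $F_1^k$ is positive on $P^+$ and negative on $P^-$.

The initial vertex lies in one of these facets, say in $P^+$. By (6.1) this requires $F_1^k(\xi^k)\ge0$. Suppose $q\in P^+$ at some point of the path. Just after that point we still have $F_1^k(q)>0$, and so
$$F^k_1(\xi)=(1-\lambda)F^k_1(\xi^k)+\lambda F^k_1(q)>0.$$
By (6.1) this forces $q\in P^+$. Since $P^+$ is closed, $q$ never leaves it, and $\xi^{k+1}\in P^+$. □

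Suppose the index is $+1$, $B$ is nonsymmetric, and $v^\top Bv>0$ for some $v$. Then one set of idle activities makes the algorithm converge to $p^*$ from everywhere, and another keeps it away from $p^*$ altogether. Uniqueness of the equilibrium is no protection against the second outcome.

**Example 6.1** Take three commodities and write
$$p=\Big(\tfrac13+\tfrac{x_1}8,\ \tfrac13+\tfrac{x_2}8,\ \tfrac13-\tfrac{x_1+x_2}8\Big)^\top,\qquad F(x)=x+2|x|^2Jx.$$
With $\tilde F=8(F_1,F_2,0)^\top$, put $z(p)=\tilde F-(p^\top\tilde F)e$ and extend $z$ by homogeneity. By Debreu [3], on any compact set of positive prices this is the excess demand of an economy with three consumers. Let four activities cut out the square $[-1,1]^2$.

On the boundary of the square, the angle between $F(x)$ and $x$ is at least $\arctan2>\pi/4$. So the origin is the only equilibrium. It is regular, with $B=I$.

If a sequence of iterates converges, its limit is an equilibrium by Property 2.1, and hence is the origin. But when $x^k$ is close to the origin, $F^k$ is close to the identity on the square. The proof of Theorem 6.1 ii) then puts $x^{k+1}$ on the boundary. Nor can an iteration end exactly at the origin from $x^k\ne0$, because $F^k(0)=-4|x^k|^2Jx^k\ne0$. Hence the algorithm converges from no starting point other than the equilibrium itself.

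## 7 Conclusions

For regular equilibria of real-analytic economies, Theorem 4.3 gives the converse of Kehoe's necessary condition for uniqueness, together with its exact exception. In the games of [18] and [5] there is no exception. In a production economy it arises because added activities cannot change demand. An equilibrium of index $+1$ with $F(x)=x$ in the plane can never be made unique, while the term $2|x|^2Jx$ of Example 6.1 removes the obstruction without changing the Jacobian.

Kremers and Talman [13] leave the convergence of the outer iteration open. Theorem 6.1 shows that even its local convergence can depend on activities that are not used at the equilibrium, and that this happens exactly outside the negative semidefinite case. The reason is that each iteration begins at a vertex of the whole price set, however close the starting point is to the equilibrium.

Some questions remain. Theorems 3.2 and 4.2 use analyticity, and we make no claim about merely smooth demand with a symmetric $B$ that is not negative definite. Theorem 4.2 gives uniqueness, but neither convergence of the algorithm nor a bound on the number of activities. Theorem 5.1 does not cover positive semidefinite $B$ when $r>0$ or $B+B^\top$ is singular, and its bounds in ii) differ by a factor of about $\nu^2$.

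## Appendix

The first lemma is essentially contained in Ballantine's work [2] on products of positive definite matrices. We include a proof.

**Lemma A.1** *Let $M$ be a real $m\times m$ matrix with $\det M>0$ and $v^\top Mv>0$ for some $v$. If $M$ is nonsymmetric or positive definite, then it is congruent to a lower triangular matrix with positive diagonal.*

**Proof:**
If $v^\top Mv>0$, then $\mathbb R^m$ is the direct sum of $\mathbb Rv$ and $v^\perp=\{x\mid v^\top Mx=0\}$, and the restriction of $M$ to $v^\perp$ has positive determinant. This settles the case $m\le2$ and, by induction, the positive definite case.

So let $m\ge3$ and $M=S+H$, where $S$ is symmetric and not positive definite, and $H\ne0$ is skew. It suffices to find a $v$ with $v^\top Mv>0$ such that $M$ takes a positive value on $v^\perp$. Indeed, this condition on $v$ is open, and for a dense set of $v$ the restriction of $M$ to $v^\perp$ is nonsymmetric, so that induction applies.

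There is a $v_0$ with $v_0^\top Sv_0=0$ and $Hv_0\notin\mathbb R\,Sv_0$ which is a limit of vectors $v$ with $v^\top Sv>0$. If $S$ is singular, take a nonzero $v_0$ in its kernel. Otherwise $S$ is indefinite. Since $m\ge3$, its null cone is not contained in finitely many proper subspaces, so it contains a nonzero $v_0$ that is not an eigenvector of the nonscalar matrix $S^{-1}H$.

Choose $x$ with $x^\top Sv_0=0$ and $x^\top Hv_0\ne0$. The vector $x'=x-(v^\top Mx/v^\top Mv)\,v$ lies in $v^\perp$, and
$$x'^\top Mx'=x^\top Mx+\frac{(x^\top Hv)^2-(x^\top Sv)^2}{v^\top Sv}.$$
This tends to $+\infty$ as $v\to v_0$ with $v^\top Sv>0$. □

**Lemma A.2** *Let $f_0$ and the weights be as in the proof of Theorem 4.2, and let $\alpha$ be a homogeneous polynomial one-form of weight $\ell$. Suppose that $n\ge3$ and $\mathrm d\alpha\wedge\mathrm df_0=0$, or that $n=2$ and the integral of $\alpha$ over some circle centred at the origin vanishes. Then $\alpha=\mathrm da+b\,\mathrm df_0$ for polynomials $a$ and $b$.*

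**Proof:**
Let $n\ge3$. We use induction on $\ell$. Forms of weight at most one are exact. In general $\mathrm d\alpha=\beta\wedge\mathrm df_0$ for a polynomial one-form $\beta$ of weight $\ell-2$. For $r>0$ this follows by contracting $\mathrm d\alpha\wedge\mathrm df_0=0$ with $\partial/\partial t_1$. For $r=0$ the coefficients of $\mathrm df_0$ are $\pm x_1,\dots,\pm x_n$, and it is the exactness of the Koszul complex in degree $2<n$.

Differentiating gives $\mathrm d\beta\wedge\mathrm df_0=0$, so $\beta=\mathrm db+b'\,\mathrm df_0$ by induction. Then $\mathrm d(\alpha-b\,\mathrm df_0)=0$, and a closed polynomial form is the differential of a polynomial.

Let $n=2$, so that $f_0=\frac12|x|^2$, and let $X=Jx$. The homogeneous polynomial $\alpha(X)$ has mean zero on circles. It therefore equals $Xa$ for a homogeneous polynomial $a$ of the same degree. The polynomial form $\alpha-\mathrm da$ vanishes on $X$, so it is a polynomial multiple of $x_1\,\mathrm dx_1+x_2\,\mathrm dx_2$. □
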